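\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}
\usepackage{enumerate}
\allowdisplaybreaks[4]

\newcommand{\mb}{\mathbf}
\newcommand{\mbb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}

\begin{document}

\title{DNA-Based Data Storage with Arbitrary Per-Strand Noise: Capacity and Polynomial-Time Coding Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study DNA-based data storage in which $n$ strands of length $\beta\log_2 n$ pass independently through an arbitrary channel, each strand produces a random number of possibly dependent reads, and all reads are shuffled together.
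We first determine the capacity, assuming only that the mean number of reads per strand is bounded.
The formula involves one strand and the subsets and partitions of its reads.
If the number of reads has a bounded exponential moment, the formula gives the optimal number of bits per strand to within $O(\log\log n)$ at every fixed error probability, and the order of this error term cannot be reduced.
Next, we evaluate the capacity for every $\beta$ and every noise level in two cases: erasures combined with arbitrary additive burst noise, and insertions, deletions, and substitutions during synthesis and sequencing.
In the second case the capacity is a limit of finite-block expressions, with an explicit rate of convergence.
Finally, under the exponential moment condition, we approach the capacity with Reed--Solomon codes applied to the columns of the data.
Encoding and decoding take polynomial time, given an inner codebook of polynomial size and access to the read likelihoods.
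\end{abstract}

\section{Introduction}\label{sec: intro}

A DNA-based storage system writes a message on $n$ short strands and recovers it from an unordered pool of noisy reads.
He, Ding, Cai, Song, Dai, and Tang \cite{he2023outer} describe the channel seen by the outer code as two sub-channels in series.
Channel-1 acts on each strand as one symbol, and channel-2 shuffles the results.
Their channel-1 delivers a strand intact with probability $p_c$, erases it with probability $p_e$, and replaces it by a uniformly random other string with probability $p_s$.
For binary strands of length $l=\beta\log_2 n$ with $\beta>1$, they prove that the capacity is
\begin{equation}\label{eqn: He}
    C=p_c(1-1/\beta).
\end{equation}
They also stress that such a complete answer is unusual, because a good understanding of channel-1 has not in general led to the capacity of its concatenation with a shuffle.

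A general answer is needed because of the following facts about real systems \cite{heckel2019characterization, he2023outer, goyal2026synthesis}.
\begin{enumerate}[{Fact} 1:]
\item The errors inside a strand have memory. Synthesis and sequencing insert and delete bases, and an inner decoder leaves bursts whose distribution need not be uniform.
\item A strand yields a random number of reads. These reads can share errors, and their number can depend on the strand.
\item The receiver is not told which reads come from the same strand.
\end{enumerate}

We keep the architecture of \cite{he2023outer} and let channel-1 be \emph{any} channel $W$ from a strand to a finite collection of reads.
The channel may depend on $n$.
Let $M^*(n,\epsilon)$ be the largest number of messages that $n$ strands can carry with average error probability at most $\epsilon$.
A code with $M$ messages has rate $\log_2 M/(nl)$, and the capacity $C$ is the supremum of the rates attainable with vanishing error probability as $n\to\infty$.
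Our aims are to compute $C$ and to approach it in polynomial time.

\subsection{Related Work}

Shomorony and Heckel \cite{shomorony2021DNA} found the capacity for noiseless reads.
They also treated at most one read through a binary symmetric channel (BSC) for a restricted set of parameters, and symmetric discrete memoryless channels (DMCs) for large $\beta$.
Lenz \emph{et al.} \cite{lenz2023noisy} and Weinberger and Merhav \cite{weinberger2022dna} allowed several independent reads through a memoryless channel.
Their bounds meet when the strands are long enough relative to the noise.
We return to the lower bound of \cite{weinberger2022dna} in Remark~\ref{remark: WM}.

Two recent papers are closest to this one.
Liu and Raviv \cite{liu2026noisy} settled the case of one BSC read per strand for all parameters.
They did the same for the noisy torn-paper channel, which cuts one long string and is not considered here.
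Goyal \emph{et al.} \cite{goyal2026synthesis} introduced dependent reads, with one BSC for synthesis and another for sequencing.
They found the capacity under conditions on $\beta$ and the crossover probabilities, and proposed the study of more general noise.

In all these models the noise acts on each position separately and preserves its location.
The channel-1 of \cite{he2023outer} does have memory, but it is one member of the class of noise-erasure channels \cite{song2019capacity}, and the proof of \eqref{eqn: He} relies on the uniformity of its errors.
We know of no earlier capacity theorem for a general channel-1, or for shuffled reads with insertions and deletions at all $\beta$.
Table~\ref{table: comparison} compares the results.

Concerning codes, concatenated schemes for memoryless reads were analyzed in \cite{lenz2020achievable}, and codes that run across the strands were used in \cite{he2023outer, wang2024geno}.
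Our scheme is a multilevel code in the sense of \cite{blokh1974coding, imai1977new}.
The idea of using decoded data to decide which further reads can be trusted appears in the joint decoder of \cite{he2023outer} and in the torn-paper codes of \cite{liu2026codes}.

\begin{table}[t]
\centering
\caption{Capacity results for a noisy channel followed by a shuffle}
\label{table: comparison}
\renewcommand\arraystretch{1.3}
\begin{tabular}{|c|p{2.9cm}|p{2.7cm}|}
\hline
Work & Channel-1 & Restriction\\\hline
this work & arbitrary, with dependent reads & bounded mean number of reads\\\hline
\cite{he2023outer} & erasure or uniform substitution of a strand & at most one read\\\hline
\cite{shomorony2021DNA} & BSC, symmetric DMC & at most one read; $\beta$ large enough\\\hline
\cite{lenz2023noisy, weinberger2022dna} & independent memoryless reads & $\beta$ large enough\\\hline
\cite{goyal2026synthesis} & two BSC stages & conditions on $\beta$ and the noise\\\hline
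\cite{liu2026noisy} & BSC & one read\\\hline
\end{tabular}
\end{table}

\subsection{Main Contributions}

Our first contribution is a capacity formula.
Let $X$ be a random strand with distribution $P$, and let $Y=(Y_1,\ldots,Y_D)$ be its reads, where $D\ge0$ is random.
An \emph{occurrence} of a tuple $\mb{z}=(z_1,\ldots,z_j)$ in $Y$ is a list of distinct positions $i_1,\ldots,i_j$ with $(Y_{i_1},\ldots,Y_{i_j})=\mb{z}$.
Let $\mu(\mb{z}|\mb{x})$ be the expected number of occurrences given $X=\mb{x}$, and let $Q(\mb{z})\triangleq\sum_{\mb{x}}P(\mb{x})\mu(\mb{z}|\mb{x})$.
Define
\begin{align}
    \rho_n(\mb{z})&\triangleq\sum_{\pi}\prod_{\cB\in\pi}nQ(\mb{z}_{\cB}),\label{eqn: rho}\\
    \Gamma_n(\mb{x},\mb{y})&\triangleq\sum_{\cS}\frac{\mu(\mb{y}_{\cS}|\mb{x})}{\rho_n(\mb{y}_{\cS})},\label{eqn: Gamma}\\
    \Phi_n(W)&\triangleq\sup_P\ \E\log_2\Gamma_n(X,Y).\label{eqn: Phi}
\end{align}
Here $\pi$ ranges over the partitions of the positions of $\mb{z}$, and $\cS$ ranges over the subsets of the positions of $\mb{y}$.
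The empty subset contributes $1$ to \eqref{eqn: Gamma}.

\begin{theorem}\label{theorem: capacity}
Fix $q\ge2$, $\beta>0$, $\lambda\ge1$, and $\epsilon\in(0,1)$.
Let $W$ be any channel-1 on $q$-ary strands of length $l=\lceil\beta\log_2 n\rceil$, with reads in any countable set.
The following bounds hold for all sufficiently large $n$, uniformly in $W$.
\begin{enumerate}[(i)]
\item Suppose that for every strand $\mb{x}$,
\begin{equation}\label{eqn: moment}
    \E\big[(1+1/\lambda)^D\mid X=\mb{x}\big]\le2.
\end{equation}
Then
\[
    -O(1)\le\frac{\log_2M^*(n,\epsilon)}{n}-\Phi_n(W)\le6\lambda\log_2l+O(1).
\]
In particular, $C=\liminf_{n}\Phi_n(W)/l$.
\item Suppose only that $\E[D\mid X=\mb{x}]\le\lambda$ for every $\mb{x}$.
For fixed $d\ge1$, let $W^{(d)}$ act as $W$, except that it outputs no reads when $D>d$.
Then
\begin{align*}
    -O(1)&\le\frac{\log_2M^*(n,\epsilon)}{n}-\Phi_n(W^{(d)})\\
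    &\le\frac{\lambda}{d}\,l\log_2q+O(\log l),
\end{align*}
where the constants may depend on $d$.
In particular, $C=\lim_{d}\liminf_{n}\Phi_n(W^{(d)})/l$.
\end{enumerate}
\end{theorem}

The leading terms do not depend on $\epsilon$, so the strong converse holds whenever the limits in $n$ exist.
If each strand has exactly one read, the formula becomes
\begin{equation}\label{eqn: one read}
    \Phi_n(W)=\sup_P\ \E\log_2\Big(1+\frac{W(Y|X)}{nQ(Y)}\Big).
\end{equation}
Thus the likelihood of a read under its own strand is compared with its expected frequency in the whole pool.
Proposition~\ref{prop: tight} shows that the term of order $\log l$ in part~(i) is necessary.

Our second contribution is to evaluate the formula for the errors in Fact~1.
Corollary~\ref{cor: NEC} extends \eqref{eqn: He} to every additive burst distribution.
Theorem~\ref{theorem: edit} covers insertions, deletions, and substitutions, including errors shared by several reads, for any coverage distribution with finite mean.
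For example, suppose a strand is lost with probability $p_0$ and is otherwise read once through a deletion channel of capacity $C_V$.
Then $C=(1-p_0)\max\{C_V-1/\beta,0\}$ for every $\beta$ and every deletion probability.

Our third contribution is a coding scheme (Theorem~\ref{theorem: code}).
It keeps the encoder layout of \cite{he2023outer}, which consists of column codes, an address, and an inner code.
Under \eqref{eqn: moment}, it attains every rate below $C$ with polynomially many arithmetic operations and evaluations of $\mu$.
It does not cluster the reads.

\subsection{Organization}

Section~\ref{sec: model} specifies the model.
Section~\ref{sec: score} introduces the score used by our decoders.
Theorem~\ref{theorem: capacity} is proved in Section~\ref{sec: capacity} and applied to burst and edit errors in Section~\ref{sec: edit}.
Section~\ref{sec: code} gives the coding scheme, and Section~\ref{sec: conclusion} contains closing remarks.

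\subsection{Notations}

From now on logarithms have base $2$, $[n]\triangleq\{1,\ldots,n\}$, and $u^+\triangleq\max\{u,0\}$.
Bold lowercase letters denote strands and tuples of reads.
The length of a tuple $\mb{z}$ is $|\mb{z}|$, and $\mb{z}_{\cS}$ is its subtuple on the positions in $\cS$.
A function of tuples is \emph{symmetric} if reordering the entries does not change its value.
We write $\Pi(\cS)$ for the set of partitions of $\cS$ into nonempty blocks, and $|\pi|$ for the number of blocks of $\pi$.
The empty set has one partition, with no blocks.
We set $0/0\triangleq0$ and $\theta\triangleq1/\lambda$.
Constants in $O(\cdot)$ may depend on $q$, $\beta$, $\lambda$, $\epsilon$, and $d$, but not on $n$, $W$, or $P$.

\section{System Model}\label{sec: model}

Let $\Sigma$ be an alphabet of size $q$, and let $\mc{Y}$ be a countable set of possible reads.
The encoder maps a uniformly distributed message to a matrix $\mb{X}\in\Sigma^{n\times l}$, whose rows $X_1,\ldots,X_n$ are the strands.

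Channel-1 assigns to each $\mb{x}\in\Sigma^l$ a distribution $W(\cdot|\mb{x})$ on the finite tuples over $\mc{Y}$.
It is applied independently to the rows, and row $i$ yields a tuple $Y^{i}$ of length $D_i$.
Channel-2 collects all $N\triangleq\sum_iD_i$ reads and outputs them in uniformly random order as a tuple $\mb{Z}$.
The decoder knows $W$ and observes only $\mb{Z}$.

Reordering $Y^i$ at random changes neither $\mu$ nor the distribution of $\mb{Z}$.
We therefore assume that $W(\cdot|\mb{x})$ is symmetric.
We will also apply the same two sub-channels to matrices with $k<n$ rows.
Then $\rho_k$, $\Gamma_k$, and $\Phi_k$ denote \eqref{eqn: rho}--\eqref{eqn: Phi} with the factor $n$ replaced by $k$, while $W$ and $l$ stay the same.

Condition \eqref{eqn: moment} implies $\E[D|X]\le\lambda$ and $\E[D^2|X]=O(1)$.
It holds with $\lambda=1$ if $D\le1$, with $\lambda=2d$ if $D\le d$, and with $\lambda=\max\{1,2\alpha\}$ if $D$ is Poisson with mean $\alpha$.
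We assume \eqref{eqn: moment} unless stated otherwise.

\begin{remark}
The outer channel of \cite{he2023outer} is a case with $D\le1$, where an erasure is the empty tuple.
The model also includes strands that break into pieces, reads of unknown orientation, quality scores, and coverage that depends on the content of the strand.
\end{remark}

\section{Read Counts and the Decoding Score}\label{sec: score}

This section explains the role of $\rho_k$ and defines the score.
Fix $P$.
For a symmetric function $g\ge0$, put
\[
    \langle g\rangle\triangleq\sum_{\mb{z}}\frac{g(\mb{z})}{|\mb{z}|!},
\]
where the sum is over all finite tuples, including the empty one.
Also define
\begin{equation}\label{eqn: rho x}
    \rho_k(\mb{z}|\mb{x})\triangleq\sum_{\cS}\mu(\mb{z}_{\cS}|\mb{x})\,\rho_k(\mb{z}_{\cS^c}).
\end{equation}
In the language of point processes, $\rho_k$ is the factorial moment density of a Poisson cluster process \cite{daley2003introduction}.
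We need only the following elementary facts.

\begin{lemma}\label{lemma: count}
Let $k\ge1$.
\begin{enumerate}[(a)]
\item $\langle\theta^{|\mb{z}|}\mu(\mb{z}|\mb{x})\rangle\le2$ for all $\mb{x}$, and $\langle\theta^{|\mb{z}|}\rho_k(\mb{z})\rangle\le e^k$.
\item $\rho_k(\mb{z})\ge\rho_k(\mb{z}_{\cS})\rho_k(\mb{z}_{\cS^c})$ for all $\cS$. Consequently, $\rho_k(\mb{y}|\mb{x})\le\rho_k(\mb{y})\Gamma_k(\mb{x},\mb{y})$ whenever $P(\mb{x})>0$.
\item Let $\mb{Z}$ be the output for $k$ independent rows with distribution $P$. For every symmetric $g\ge0$ and every $i\in[k]$,
\begin{align*}
    \E\sum_{\cJ\subseteq[N]}g(\mb{Z}_{\cJ})&\le\langle g\,\rho_k\rangle,\\
    \E\Big[\sum_{\cJ\subseteq[N]}g(\mb{Z}_{\cJ})\,\Big|\,X_i=\mb{x}\Big]&\le\langle g\,\rho_k(\cdot|\mb{x})\rangle.
\end{align*}
\item The variable $\Lambda\triangleq\log\Gamma_k(X,Y)$ satisfies $\Lambda\ge0$, $\E(\Lambda-l\log q)^+=O(1)$, and $\E\Lambda^2=O(l^2)$.
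\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $o(\mb{z},\mb{y})$ be the number of occurrences of $\mb{z}$ in $\mb{y}$.
A set $\cJ$ of positions has $|\cJ|!$ orderings, so
\begin{equation}\label{eqn: occ}
    \sum_{\cJ}g(\mb{y}_{\cJ})=\langle g\,o(\cdot,\mb{y})\rangle.
\end{equation}

(a) Taking $g=\theta^{|\mb{z}|}$ in \eqref{eqn: occ} gives $\langle\theta^{|\mb{z}|}\mu(\mb{z}|\mb{x})\rangle=\E[(1+\theta)^D|X=\mb{x}]\le2$.
Let $a_j\triangleq k\theta^j\sum_{|\mb{z}|=j}Q(\mb{z})$.
The empty tuple contributes $1$ to the previous bound, so $\sum_{j\ge1}a_j/j!\le k$.
By the exponential formula for set partitions,
\[
    \langle\theta^{|\mb{z}|}\rho_k\rangle=\sum_{t\ge0}\frac1{t!}\sum_{\pi\in\Pi([t])}\prod_{\cB\in\pi}a_{|\cB|}
    =\exp\Big(\sum_{j\ge1}\frac{a_j}{j!}\Big)\le e^k.
\]

(b) For the first inequality, keep in \eqref{eqn: rho} only the partitions in which every block lies in $\cS$ or in $\cS^c$.
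Applying it to each term of \eqref{eqn: rho x} gives the second.

(c) An occurrence of $\mb{z}$ in $\mb{Z}$ defines a partition $\pi$ of the positions of $\mb{z}$, in which two positions share a block if their reads come from the same row.
Distinct rows can be assigned to the blocks in at most $k^{|\pi|}$ ways.
By independence, each assignment contributes $\prod_{\cB}Q(\mb{z}_{\cB})$ occurrences on average.
Hence $\E\,o(\mb{z},\mb{Z})\le\rho_k(\mb{z})$.
Given $X_i=\mb{x}$, first choose the set $\cS$ of positions whose reads come from row $i$, and treat the remaining positions as before.
This gives the bound $\rho_k(\mb{z}|\mb{x})$.
Now use \eqref{eqn: occ}.

(d) We have $\rho_k(\mb{y}_{\cS})\ge Q(\mb{y}_{\cS})\ge P(\mb{x})\mu(\mb{y}_{\cS}|\mb{x})$ for every $\cS$.
Hence $0\le\Lambda\le D-\log P(X)$.
The moment bounds follow from $\E D^2=O(1)$ and $\mbb{P}(-\log P(X)>l\log q+t)\le2^{-t}$.
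\end{IEEEproof}

For a candidate strand $\mb{x}$ in the support of $P$, define its \emph{score} and the mean score by
\begin{equation}\label{eqn: score}
\begin{split}
    T(\mb{x},\mb{Z})&\triangleq\sum_{\cJ\subseteq[N]}\theta^{|\cJ|}\frac{\mu(\mb{Z}_{\cJ}|\mb{x})}{\rho_n(\mb{Z}_{\cJ})},\\
    \bar T(\mb{Z})&\triangleq\sum_{\mb{x}}P(\mb{x})T(\mb{x},\mb{Z}).
\end{split}
\end{equation}
Suppose that the $n$ rows are independent with distribution $P$.
Then
\begin{equation}\label{eqn: score facts}
    \E\,\bar T(\mb{Z})\le2,\qquad T(X_i,\mb{Z})\ge\theta^{D_i}\Gamma_n(X_i,Y^i).
\end{equation}
The first inequality follows from Lemma~\ref{lemma: count}(c) and (a).
For the second, keep only the sets $\cJ$ that consist of reads of row $i$.

\begin{example}\label{example: two}
For a strand with two reads,
\begin{align*}
    \Gamma_n(\mb{x},\mb{y})=1&+\frac{\mu(y_1|\mb{x})}{nQ(y_1)}+\frac{\mu(y_2|\mb{x})}{nQ(y_2)}\\
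    &+\frac{\mu(y_1,y_2|\mb{x})}{nQ(y_1,y_2)+n^2Q(y_1)Q(y_2)}.
\end{align*}
The last denominator lists two competing explanations of the pair: one other strand produced both reads, or two other strands produced one each.
If the first dominates, the shuffle costs $\log n$ bits, which is the length of an address.
If the second dominates, this cost is paid once per read.
\end{example}

\section{Proof of Theorem \ref{theorem: capacity}}\label{sec: capacity}

We write $\Phi_k$ for $\Phi_k(W)$.
The bounds in part (i) are the next two lemmas, and part (ii) is deduced in Section~\ref{subsec: mean}.
The formulas for $C$ follow by dividing by $l$ and letting $\epsilon$ tend to zero slowly with $n$.

\begin{lemma}[achievability]\label{lemma: achievable}
Under \eqref{eqn: moment},
\[
    \log M^*(n,\epsilon)\ge n\Phi_n-O(n).
\]
\end{lemma}

\begin{lemma}[converse]\label{lemma: converse}
Under \eqref{eqn: moment},
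\[
    \log M^*(n,\epsilon)\le n\Phi_n+6\lambda n\log l+O(n).
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lemma: achievable}}

Choose $P$ with $\E\log\Gamma_n(X,Y)\ge\Phi_n-1$, and let $\gamma\triangleq n(\Phi_n-\lambda\log\lambda-2)$.

\emph{Encoding scheme:}
Take $M\triangleq\lceil2^{\gamma-n}(\epsilon/6)^n\rceil$ codewords, and draw all their rows independently from $P$.
Note that $\log M\ge n\Phi_n-O(n)$.

\emph{Decoding scheme:}
A codeword with rows $\mb{x}_1,\ldots,\mb{x}_n$ is \emph{accepted by} $\mb{Z}$ if
\begin{equation}\label{eqn: accept}
    \bar T(\mb{Z})\le6/\epsilon\quad\text{and}\quad\prod_{i=1}^nT(\mb{x}_i,\mb{Z})\ge2^{\gamma}.
\end{equation}
The decoder returns the accepted codeword if there is exactly one.

\emph{Decoding error probability:}
By \eqref{eqn: score facts} and Markov's inequality, the first condition in \eqref{eqn: accept} fails with probability at most $\epsilon/3$.
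For the transmitted codeword, the logarithm of the product is at least
\[
    \sum_{i=1}^n\big(\log\Gamma_n(X_i,Y^i)-D_i\log\lambda\big).
\]
The summands are independent, with mean at least $\gamma/n+1$ and variance $O(l^2)$ by Lemma~\ref{lemma: count}(d).
So the second condition fails with probability $O(l^2/n)$.

Any other codeword is independent of $\mb{Z}$, and its product has conditional mean $\bar T(\mb{Z})^n$.
It is therefore accepted with conditional probability at most $2^{-\gamma}(6/\epsilon)^n$.
The union over the $M-1$ other codewords has probability at most $2^{-n}$.
The error probability, averaged over codebooks, is at most $\epsilon/3+o(1)$, which proves the lemma.

\subsection{Proof of Lemma \ref{lemma: converse}}

We bound the mutual information for independent rows, then for nearly independent rows, and then for arbitrary rows.
The first step uses the uncertainty about the origin of the reads, as in \cite{shomorony2021DNA}.
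We bound this uncertainty by Lemma~\ref{lemma: count}, so that no distance between strands is needed.

\begin{claim}\label{claim: iid}
If $\mb{X}$ has $k$ independent rows with a common distribution $P$, then
$I(\mb{X};\mb{Z})\le k(\Phi_k+\lambda\log\lambda+\log e)$.
\end{claim}

\begin{IEEEproof}
Let $\cJ_i\subseteq[N]$ be the set of positions that hold the reads of row $i$, and let $\omega(\mb{y}|\mb{x})\triangleq|\mb{y}|!\,W(\mb{y}|\mb{x})$.
The reads of row $i$ can be placed on $\cJ_i$ in $D_i!$ ways, so
\[
    \mbb{P}(\mb{Z},\cJ_1,\ldots,\cJ_k\mid\mb{X})=\frac1{N!}\prod_{i=1}^k\omega(Y^i|X_i).
\]
The measure $R(\mb{z})\triangleq e^{-k}\theta^{|\mb{z}|}\rho_k(\mb{z})/|\mb{z}|!$ has total mass at most $1$ by Lemma~\ref{lemma: count}(a).
By part (b) of that lemma, $R(\mb{Z})\ge e^{-k}\theta^N\prod_i\rho_k(Y^i)/N!$.
Hence
\begin{align}
    I(\mb{X};\mb{Z})&\le\E\log\frac{\mbb{P}(\mb{Z}|\mb{X})}{R(\mb{Z})}\nonumber\\
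    &=\E\log\frac{\mbb{P}(\mb{Z},\cJ_1,\ldots,\cJ_k|\mb{X})}{R(\mb{Z})}\nonumber\\
    &\qquad+H(\cJ_1,\ldots,\cJ_k|\mb{Z},\mb{X})\nonumber\\
    &\le k\log e+k\lambda\log\lambda+k\,\E\log\frac{\omega(Y|X)}{\rho_k(Y)}\nonumber\\
    &\qquad+\sum_{i=1}^kH(\cJ_i|\mb{Z},X_i).\label{eqn: I upper}
\end{align}

Put $g_{\mb{x}}(\mb{z})\triangleq\omega(\mb{z}|\mb{x})/\rho_k(\mb{z}|\mb{x})$ and $A_i\triangleq\sum_{\cJ}g_{X_i}(\mb{Z}_{\cJ})$.
Lemma~\ref{lemma: count}(c) gives $\E[A_i|X_i=\mb{x}]\le\langle\omega(\cdot|\mb{x})\rangle=1$.
Given $(\mb{Z},X_i)$, the numbers $g_{X_i}(\mb{Z}_{\cJ})/A_i$ form a probability distribution on the sets $\cJ$.
Since entropy is at most cross entropy,
\begin{align}
    H(\cJ_i|\mb{Z},X_i)&\le\E\log A_i+\E\log\frac{\rho_k(Y|X)}{\omega(Y|X)}\nonumber\\
    &\le\E\log\frac{\rho_k(Y|X)}{\omega(Y|X)}.\label{eqn: H J}
\end{align}
The last expectation is finite.
Indeed, $\rho_k(\mb{y}|\mb{x})\ge\mu(\mb{y}|\mb{x})\ge\omega(\mb{y}|\mb{x})$, and the mean of $\theta^D\rho_k(Y|X)/\omega(Y|X)$ is at most $2e^k$ by \eqref{eqn: rho x} and Lemma~\ref{lemma: count}(a).

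When \eqref{eqn: H J} is inserted in \eqref{eqn: I upper}, $\omega$ cancels.
What remains is $\E\log(\rho_k(Y|X)/\rho_k(Y))$ per row, which is at most $\Phi_k$ by Lemma~\ref{lemma: count}(b).
\end{IEEEproof}

The second step uses Marton's inequality \cite{marton1986simple}.
It states that if the distribution of $(X_1,\ldots,X_k)$ has relative entropy $\Delta$ bits with respect to a product distribution, then the two distributions have a coupling in which the expected number of unequal coordinates is at most $\sqrt{k\Delta\ln2/2}\le\sqrt{k\Delta}$.

\begin{claim}\label{claim: near}
If $\mb{X}$ has $k$ rows, and its distribution has relative entropy $\Delta$ with respect to some $P^{\otimes k}$, then
\[
    I(\mb{X};\mb{Z})\le k\Phi_k+O(k)+\sqrt{k\Delta}\;l\log q.
\]
\end{claim}

\begin{IEEEproof}
Couple $\mb{X}$ with $\tilde{\mb{X}}\sim P^{\otimes k}$ by Marton's inequality, and send $\tilde{\mb{X}}$ through the channel to obtain $\tilde{\mb{Z}}$.
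Let $\cS$ be the set of rows where the matrices differ, let $G\triangleq(\cS,(X_i)_{i\in\cS})$, and let the binary vector $F$ mark the reads in $\tilde{\mb{Z}}$ that come from $\cS$.
From $(G,\tilde{\mb{Z}},F)$ one can generate a channel output for $\mb{X}$: delete the marked reads, add fresh reads of the rows $X_i$ with $i\in\cS$, and shuffle.
Thus
\[
    I(\mb{X};\mb{Z})\le H(G)+I(\mb{X};\tilde{\mb{Z}}|G)+H(F|\tilde{\mb{Z}}).
\]
Here $H(G)\le k+\sqrt{k\Delta}\,l\log q$ and $H(F|\tilde{\mb{Z}})\le\E|\tilde{\mb{Z}}|\le\lambda k$.
As $G$ is a function of $(\mb{X},\tilde{\mb{X}})$, the middle term is at most $I(\mb{X},\tilde{\mb{X}};\tilde{\mb{Z}})=I(\tilde{\mb{X}};\tilde{\mb{Z}})$.
Claim~\ref{claim: iid} bounds this quantity.
\end{IEEEproof}

The rows of a codeword can be strongly dependent, but small groups of rows become nearly independent once a few other rows are revealed.
This device is known from wringing arguments \cite{ahlswede1982elementary} and from finite de Finetti theorems \cite{berta2024third}.
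It is useful here because groups of $n/\mathrm{poly}(l)$ rows are small enough for it, yet large enough that shuffling them costs almost as much as shuffling all the rows.
Set
\[
    m\triangleq\lfloor n/l^2\rfloor,\qquad k\triangleq\lfloor m/l^4\rfloor,
\]
and let $I_m^*$ be the maximum of $I(\mb{X};\mb{Z})$ over all distributions of a matrix with $m$ rows.

\begin{claim}\label{claim: general}
$I_m^*\le m(\Phi_n+6\lambda\log l+O(1))$.
\end{claim}

\begin{IEEEproof}
Permuting the rows at random does not change $I(\mb{X};\mb{Z})$, so we may assume that they are exchangeable.
Then $h_j\triangleq H(X_{j+1}|X_1,\ldots,X_j)$ is nonincreasing in $j$ and lies in $[0,l\log q]$.
Hence some $s\in\{0,k,\ldots,(l^3-1)k\}$ satisfies $h_s-h_{s+k}\le l^{-2}\log q$.
Note that $s+k\le m/l$.

Let $U\triangleq(X_1,\ldots,X_s)$.
Divide the other rows into groups of size $k$, leaving fewer than $k$ rows over.
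Given $U=u$, the rows of a group have a common marginal $P_u$.
Let $\Delta_u$ be the relative entropy of their joint distribution with respect to $P_u^{\otimes k}$.
By exchangeability it is the same for every group, and
\[
    \E\Delta_U=kh_s-\sum_{j=s}^{s+k-1}h_j\le kl^{-2}\log q.
\]

Give the receiver $U$, the leftover rows, and a separate channel output $\mb{Z}^{(g)}$ for each group $\mb{X}^{(g)}$.
It can generate $\mb{Z}$ from these.
The groups pass through the channel independently, so
\[
    I(\mb{X};\mb{Z})\le(s+k)l\log q+\sum_gI(\mb{X}^{(g)};\mb{Z}^{(g)}|U).
\]
The first term is at most $m\log q$.
Apply Claim~\ref{claim: near} for each value of $U$, and use $\E\sqrt{k\Delta_U}\le k\sqrt{\log q}/l$.
Each of the at most $m/k$ summands is then at most $k\Phi_k+O(k)$.

Finally, $n/k\le2l^6$ for large $n$, and $\rho_n(\mb{z})\le(n/k)^{|\mb{z}|}\rho_k(\mb{z})$.
Therefore $\Gamma_k(X,Y)\le(2l^6)^D\Gamma_n(X,Y)$ and $\Phi_k\le\Phi_n+\lambda\log(2l^6)$.
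\end{IEEEproof}

Lemma~\ref{lemma: converse} follows from Claim~\ref{claim: general} and the next claim, whose proof is Wolfowitz's argument \cite{wolfowitz1957coding}.

\begin{claim}\label{claim: strong}
For every channel-1, with no condition on $D$, we have $\log M^*(n,\epsilon)\le l^2I_m^*+O(n)$.
\end{claim}

\begin{IEEEproof}
Divide the $n$ rows into $l^2$ groups of size $m$, leaving fewer than $l^2$ rows over.
Give the decoder the leftover rows and a separate output for each group.
This cannot increase the optimal error probability.

Let $K_{\mb{A}}$ be the output distribution for $\mb{A}\in\Sigma^{m\times l}$.
A channel with finitely many inputs has an output distribution $R^*$ such that every $K_{\mb{A}}$ has relative entropy at most $I_m^*$ with respect to $R^*$ \cite{kemperman1974shannon}.
Put $R\triangleq\frac12R^*+\frac12q^{-ml}\sum_{\mb{A}}K_{\mb{A}}$.
Under $K_{\mb{A}}$, the variable $\log(K_{\mb{A}}/R)$ has mean at most $I_m^*+1$.
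It never exceeds $1+ml\log q$, and it is below $-t$ with probability at most $2^{-t}$.
So its variance is $O(m^2l^2)$.

Take $R^{\otimes l^2}$, times the uniform distribution on the leftover rows, as a reference distribution.
For each codeword, the log-likelihood ratio of the decoder's observation against this reference has mean at most $l^2I_m^*+O(l^3)$ and variance $O(l^4m^2)=O(n^2)$.
By Chebyshev's inequality, there is $\gamma=l^2I_m^*+O(n)$ that the ratio exceeds with probability at most $(1-\epsilon)/2$.
The $M$ decoding regions are disjoint, so their reference probabilities sum to at most $1$.
It follows that $1-\epsilon\le(1-\epsilon)/2+2^{\gamma}/M$.
\end{IEEEproof}

\subsection{Proof of Part (ii)}\label{subsec: mean}

Call a row \emph{heavy} if it yields more than $d$ reads.
This has probability at most $\lambda/d$ for every strand.
The reads of the other rows form a subtuple $\mb{Z}'$ of $\mb{Z}$, distributed as the output for $W^{(d)}$.
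The channel $W^{(d)}$ satisfies \eqref{eqn: moment} with $2d$ in place of $\lambda$.

For the lower bound, use the random code and the score for $W^{(d)}$.
Accept a codeword if some subtuple of $\mb{Z}$ accepts it in the sense of \eqref{eqn: accept}.
The transmitted codeword is accepted by $\mb{Z}'$ except with probability $\epsilon/3+o(1)$.
Also, $N\le3\lambda n/\epsilon$ except with probability $\epsilon/3$.
In that case the union bound over subtuples multiplies the probability of accepting a wrong codeword by at most $2^{3\lambda n/\epsilon}$.
Dividing the number of codewords by this factor costs $O(n)$ bits.

For the upper bound, note that $\mb{Z}$ can be generated from $\mb{Z}'$, the set of heavy rows, and their contents.
With $m$ rows, the last two items have entropy at most $m+m(\lambda/d)l\log q$.
So $I_m^*$ for $W$ exceeds $I_m^*$ for $W^{(d)}$ by at most this amount.
Apply Claim~\ref{claim: general} to $W^{(d)}$ and Claim~\ref{claim: strong} to $W$.
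This finishes the proof of Theorem~\ref{theorem: capacity}.

\subsection{Tightness of the Error Term}

The term $6\lambda\log l$ arose from the grouping of rows.
A term of this order is unavoidable, because dependence among the rows can be worth that much.

\begin{proposition}\label{prop: tight}
Let $q=2$, $\beta>1$, and $\epsilon\in(0,1)$.
There are channels with exactly one read per strand for which $\Phi_n\le1$ and $\log M^*(n,\epsilon)=\Omega(n\log l)$.
\end{proposition}

\begin{IEEEproof}
The construction is given in Appendix~\ref{app: tight}.
\end{IEEEproof}

\section{Capacity Under Burst and Edit Errors}\label{sec: edit}

\subsection{Burst Errors}

We first remove the uniformity assumption from the outer channel of \cite{he2023outer}.

\begin{corollary}\label{cor: NEC}
Let $\Sigma=\mbb{F}_2$.
Suppose that a strand $\mb{x}$ is erased with probability $p_e$, and is otherwise received as $\mb{x}+E$, where $E$ has an arbitrary distribution $\nu$ on $\mbb{F}_2^l$ that does not depend on $\mb{x}$.
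Then
\[
    \frac{\log M^*(n,\epsilon)}{n}=(1-p_e)\,\E\Big(\log\frac{2^l\nu(E)}{n}\Big)^++O(\log l).
\]
\end{corollary}

\begin{IEEEproof}
An erased strand has $\Gamma_n=1$.
Otherwise, with $Q'$ the distribution of $X+E$,
\[
    \Gamma_n=1+\frac{\nu(E)}{nQ'(Y)}\le\Big(1+\frac{2^l\nu(E)}{n}\Big)\Big(1+\frac{2^{-l}}{Q'(Y)}\Big).
\]
The last factor has mean at most $2$, and for uniform $P$ the first factor equals $\Gamma_n$.
Since $0\le\log(1+u)-(\log u)^+\le1$, the result follows from Theorem~\ref{theorem: capacity}(i).
\end{IEEEproof}

For fixed $p_c=(1-p_e)\nu(\mb{0})$ and $\beta>1$, the event $E=\mb{0}$ contributes $p_c(1-1/\beta)$ to the capacity.
Uniform substitutions contribute nothing more, which recovers \eqref{eqn: He} and shows that they are the worst additive bursts.
Other bursts can be strictly less harmful than erasures.

\begin{example}\label{example: suffix}
Let $\beta>1$, and fix $p_c$, $p_e$, and $p_s$.
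Suppose that a substitution overwrites the last $L$ bits with random bits, where $L$ is uniform on $[l]$.
This is a simple model of error propagation in an inner decoder.
We have $\nu(E)\ge p_s2^{-L}/l$, and at most $2^{L-t}$ vectors have probability above $2^{t-L}$.
So $-\log\nu(E)=L+o(l)$ in probability, and
\[
    C=p_c(1-1/\beta)+\frac{p_s}{2}(1-1/\beta)^2.
\]
\end{example}

\subsection{Edit Errors}

An \emph{edit channel} is a channel-1 of the following form, whose parameters do not depend on $n$.
\begin{itemize}
\item A state $\sigma$ is drawn from a countable set, independently of the strand. It determines the number $d_\sigma$ of reads. We assume only that $\bar d\triangleq\E d_\sigma<\infty$.
\item Given $\sigma$, each symbol $u$ of the strand independently produces a $d_\sigma$-tuple of words over $\Sigma$, with a joint distribution $V_\sigma(\cdot|u)$. The words may be empty. Each has expected length at most a constant $a$.
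\item The $j$-th read is the concatenation of the $j$-th words.
\end{itemize}
For one read, this is Dobrushin's model of insertions, deletions, and substitutions \cite{dobrushin1967shannon}.
If $\sigma$ records how many molecules are synthesized and how often each is sequenced, we obtain the model of \cite{goyal2026synthesis} with edit errors allowed at both stages.

Let $\tau$ be a distribution on $\Sigma^k$.
Send a block $X\sim\tau$ through the channel in state $\sigma$, and write $H_{\tau,\sigma}$ for the resulting entropies.
Define
\begin{align}
    G_k(\tau,\sigma)&\triangleq\max_{\cS\subseteq[d_\sigma]}\ \min_{\pi\in\Pi(\cS)}\Big\{\frac1k\sum_{\cB\in\pi}H_{\tau,\sigma}(Y_{\cB})\nonumber\\
    &\qquad\qquad-\frac1kH_{\tau,\sigma}(Y_{\cS}|X)-\frac{|\pi|}{\beta}\Big\},\label{eqn: G}\\
    F_k&\triangleq\sup_\tau\ \E\,G_k(\tau,\sigma).\nonumber
\end{align}
The empty set shows that $G_k\ge0$, and the partition with one block shows that $G_k\le\log q$.

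\begin{theorem}\label{theorem: edit}
For every edit channel, every $\beta>0$, and every $\epsilon\in(0,1)$,
\[
    \lim_{n\to\infty}\frac{\log M^*(n,\epsilon)}{nl}=C=\lim_{k\to\infty}F_k.
\]
Moreover, $|C-F_k|\le3\bar d\log(ak+2)/k$ for every $k\ge1$.
\end{theorem}

\begin{IEEEproof}
The evaluation of $\Phi_n$ is carried out in Appendix~\ref{app: edit}.
\end{IEEEproof}

If all words have length one, so that only substitutions occur, then $C=F_1$.
To see this, note that product inputs give $F_k\ge F_1$.
Conversely, subadditivity and concavity of entropy give $G_k(\tau,\sigma)\le G_1(\bar\tau,\sigma)$, where $\bar\tau$ is the average of the $k$ marginals of $\tau$.

For independent reads, only two partitions in \eqref{eqn: G} matter.

\begin{corollary}\label{cor: independent}
Suppose that a strand is read $d$ times with probability $p_d$, where $\bar d<\infty$, and that the reads pass independently through the same one-read edit channel $V$.
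For $X\sim\tau$ on $\Sigma^k$, let $I_d\triangleq I(X;Y_1,\ldots,Y_d)/k$.
Then
\begin{equation}\label{eqn: independent}
    C=\lim_{k\to\infty}\sup_\tau\sum_{d\ge1}p_d\Big(\min\Big\{I_d-\frac1\beta,\ dI_1-\frac d\beta\Big\}\Big)^+.
\end{equation}
Let $C_V\triangleq\lim_k\sup_\tau I_1$ be the information capacity of $V$.
Then
\begin{equation}\label{eqn: sandwich}
    (1-p_0)(C_V-1/\beta)^+\le C\le\bar d\,(C_V-1/\beta)^+.
\end{equation}
In particular, the two bounds coincide if no strand is read twice.
If $p_0<1$, then $C>0$ if and only if $\beta C_V>1$.
\end{corollary}

\begin{IEEEproof}
Let $f(j)\triangleq I_j-1/\beta$.
By conditional independence, the expression in braces in \eqref{eqn: G} equals $\sum_{\cB\in\pi}f(|\cB|)$.
The increments $k(I_{j+1}-I_j)=H(Y_{j+1}|Y_1,\ldots,Y_j)-H(Y_1|X)$ are nonnegative and nonincreasing, so $f$ is nondecreasing and concave.
For $|\cS|=s\ge2$, concavity gives
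\[
    \sum_{\cB\in\pi}f(|\cB|)\ge|\pi|f(1)+\frac{s-|\pi|}{s-1}\big(f(s)-f(1)\big).
\]
The right side is affine in $|\pi|$, and equality holds for $|\pi|\in\{1,s\}$.
Hence the minimum over $\pi$ is $\min\{f(s),sf(1)\}$, which is also true for $s=1$.
If $f(1)\ge0$, this is largest at $s=d$.
Otherwise it is negative, and the empty set is best.
This proves \eqref{eqn: independent}.
The positive part in \eqref{eqn: independent} lies between $f(1)^+$ and $df(1)^+$, and the limit defining $C_V$ exists by subadditivity.
This proves \eqref{eqn: sandwich}.
\end{IEEEproof}

\begin{remark}\label{remark: WM}
For memoryless reads, keeping only the first entry of the minimum in \eqref{eqn: independent} gives the expression $\sum_dp_dI_d-(1-p_0)/\beta$ of \cite{lenz2023noisy, weinberger2022dna}.
In \cite[Theorem 5]{weinberger2022dna} it is stated to be achievable with no restriction on $\beta$ or the noise.
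Corollary~\ref{cor: independent} shows that a restriction is needed.
For a BSC with $0<C_V<1/\beta<1$ and large Poisson coverage, that expression is positive, whereas $C=0$.
The model of \cite{weinberger2022dna} takes exactly $\alpha n$ draws with replacement.
With probability tending to one it can be simulated from Poisson coverage $2\alpha$ by discarding reads, so our converse applies to it.
As a separate check, consider a codeword with uniformly random rows.
Since $\log n>lC_V$, the soft-covering lemma \cite{wyner1975common} shows that the distribution of one draw has expected relative entropy $o(l)$ from the uniform distribution.
The $\alpha n$ draws therefore carry only $o(nl)$ bits.
\end{remark}

\section{Polynomial-Time Coding Scheme}\label{sec: code}

The decoder in Lemma~\ref{lemma: achievable} examines every codeword.
We now replace it by one that examines single strands, of which there are only $q^l=n^{O(1)}$.
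Let $\eta_d\triangleq\max_{\mb{x}}\mbb{P}(D>d\,|\,X=\mb{x})$.
By \eqref{eqn: moment}, $\eta_d\le2(1+\theta)^{-d}$.

\begin{theorem}\label{theorem: code}
Assume \eqref{eqn: moment} and fix $d\ge1$.
For all sufficiently large $n$ there is a code with average error probability $O(1/l)$ and
\[
    \frac{\log M}{n}\ge\Phi_n-\eta_d\,l\log q-O(\log l).
\]
It is specified by tables with $n^{O(1)}$ entries.
Given these tables, encoding and decoding take $n^{O(d)}$ arithmetic operations and evaluations of $\mu(\mb{z}|\mb{x})$ with $|\mb{z}|\le d$.
\end{theorem}

Thus every fixed rate below $C$ is reached with a fixed $d$.
If $D\le d$ always, the code is within $O(\log l)$ bits per strand of the optimum.
The rest of this section proves the theorem.

Choose $P$ with $\E\log\Gamma_n(X,Y)\ge\Phi_n-1$.
Define the \emph{reliability} of a strand as $\xi\triangleq\min\{\log\Gamma_n(X,Y),\,l\log q\}$ if $D\le d$, and $\xi\triangleq0$ otherwise.
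Lemma~\ref{lemma: count}(d) gives
\begin{equation}\label{eqn: xi}
    \E\xi\ge\Phi_n-\eta_d\,l\log q-O(1).
\end{equation}
A row of reliability $\xi$ can be identified once slightly fewer than $\xi$ of its bits remain unknown.
So each decoded column makes more rows usable, and later columns can have higher rates.
Accordingly, set
\begin{gather*}
    b\triangleq\lceil4\log l\rceil,\quad m\triangleq2^b,\quad w\triangleq\lfloor l\log q/b\rfloor,\\
    \kappa\triangleq d\log\lambda+2\log l,
\end{gather*}
and, for $j\in[w]$,
\[
    \alpha_j\triangleq\mbb{P}(\xi\ge jb+\kappa),\qquad k_j\triangleq\lfloor m(\alpha_j-5/l)\rfloor^+.
\]

\emph{Encoding scheme:}
\begin{enumerate}[Step 1:]
\item Form a matrix $\mb{V}\in\mbb{F}_{2^b}^{n\times w}$ whose rows are divided into $\lfloor n/m\rfloor$ groups of size $m$. In each group, column $j$ is a codeword of an $(m,k_j)$ Reed--Solomon (RS) code and carries $k_j$ message symbols. Columns with $k_j=0$ and leftover rows are zero.
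\item Attach the address $i$ to row $\mb{v}_i$, and store the strand $\phi(i,\mb{v}_i)$. The inner code $\phi:[n]\times\mbb{F}_{2^b}^w\to\Sigma^l$ is a table whose at most $nq^l$ entries are drawn independently from $P$.
\end{enumerate}
We have $b\sum_j\alpha_j\ge\E\xi-\kappa-b$ and $k_j\ge m(\alpha_j-6/l)$.
Hence the number of message bits is
\[
    \lfloor n/m\rfloor\,b\sum_{j}k_j\ge n\big(\E\xi-O(\log l)\big).
\]
By \eqref{eqn: xi}, this is the rate claimed.

\emph{Decoding scheme:}
Let $T_d$ be the score \eqref{eqn: score} restricted to sets with $|\cJ|\le d$.
The decoder is Algorithm~\ref{alg: decode}.
Its Line~2 involves $q^l$ strands and $n^{O(d)}$ sets, and each value of $Q$ is a sum of $q^l$ terms.
Each pass of the loop looks up at most $nq^l$ scores and decodes at most $n$ RS codewords of length $O(l^4)$.
This gives the stated complexity.

\begin{algorithm}[t]
\caption{Column-by-column decoding scheme}
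\label{alg: decode}
\begin{algorithmic}[1]
\REQUIRE $\mb{Z}$.
\ENSURE An estimate of $\mb{V}$.
\STATE If $N>n^2$, declare a failure.
\STATE Compute $T_d(\mb{x},\mb{Z})$ for all $\mb{x}$ in the support of $P$.
\FOR{$j=w,w-1,\ldots,1$}
\STATE For each address $i$, list the $2^{jb}$ candidate rows $\mb{v}$ that agree with the decoded columns $j+1,\ldots,w$. A candidate \emph{passes} if $T_d(\phi(i,\mb{v}),\mb{Z})\ge l^22^{jb}$.
\STATE If exactly one candidate passes, put its $j$-th symbol in position $(i,j)$. Otherwise put an erasure there.
\STATE In each group, correct the errors and erasures in column $j$ with the RS decoder. If $k_j=0$, set the column to zero.
\ENDFOR
\RETURN The decoded columns.
\end{algorithmic}
\end{algorithm}

\emph{Decoding error probability:}
Fix the message and average over $\phi$.
The stored strands are then independent with distribution $P$, and all other entries of $\phi$ are independent of them and of $\mb{Z}$.
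By \eqref{eqn: score facts} and Markov's inequality, we have $\bar T(\mb{Z})\le l$ and $N\le n^2$ except with probability $O(1/l)$.

It suffices to analyze each pass $j$ with the true columns $j+1,\ldots,w$ as its input.
Call row $i$ \emph{weak} if its reliability is below $jb+\kappa$, and \emph{misled} if one of its wrong candidates passes.
If a row is not weak, then $D_i\le d$ and
\[
    T_d(X_i,\mb{Z})\ge\theta^d\,\Gamma_n(X_i,Y^i)\ge l^22^{jb},
\]
so its true candidate passes.
Therefore only misled rows cause errors, and only weak or misled rows cause erasures.

The rows are weak independently, each with probability $1-\alpha_j$.
Given $\mb{Z}$ with $\bar T(\mb{Z})\le l$, the rows are misled independently.
Since $T_d\le T$, each is misled with probability at most $2^{jb}\bar T(\mb{Z})/(l^22^{jb})\le1/l$.
By Hoeffding's inequality \cite{hoeffding1963probability}, a sum of $m$ independent indicators exceeds its mean by $m/l$ with probability at most $e^{-2m/l^2}\le e^{-2l^2}$.
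So, outside a further event of probability at most $2nwe^{-2l^2}=O(1/l)$, every group in every pass has at most $m(1-\alpha_j+1/l)$ weak rows and at most $2m/l$ misled rows.
Whenever $k_j>0$, this gives
\[
    2\cdot\#\text{errors}+\#\text{erasures}\le m(1-\alpha_j+5/l)\le m-k_j,
\]
and the RS decoder succeeds.
The error probability averaged over $\phi$ and the message is thus $O(1/l)$.
Some fixed $\phi$ does at least as well, which proves Theorem~\ref{theorem: code}.

\section{Conclusions}\label{sec: conclusion}

We determined the capacity of an arbitrary strand channel followed by a shuffle, for strands of logarithmic length and bounded mean coverage.
Under an exponential moment condition, the one-strand quantity $\Phi_n$ gives the optimal number of bits per strand to within $O(\log l)$, and RS column codes approach the capacity in polynomial time.
The formula yields the capacity for all additive burst errors and for edit errors with dependent reads.

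Several limitations remain.
For edit errors the answer is a limit and not a closed form, as is the case for the deletion channel itself.
The decoder's polynomial has high degree, so the scheme is not practical as it stands.
Finally, the model excludes reads assembled from two different strands and mean coverage that grows with $n$.

\appendices

\section{Proof of Proposition \ref{prop: tight}}\label{app: tight}

Let $t\triangleq\lfloor\log n\rfloor$.
On input $\mb{x}\in\mbb{F}_2^l$, channel-1 draws $\mb{H}\in\mbb{F}_2^{l\times t}$ uniformly and outputs the single read $(\mb{H},\mb{x}\mb{H})$.
If $R$ is the uniform distribution on all possible reads, then $W(y|\mb{x})\le2^tR(y)\le nR(y)$.
By \eqref{eqn: one read} and Jensen's inequality,
\[
    \Phi_n\le\sup_P\E\log\big(1+R(Y)/Q(Y)\big)\le1.
\]

Set $r\triangleq\lfloor\sqrt l\rfloor$, $n'\triangleq\lfloor n/r\rfloor$, and $w\triangleq\lfloor\log(\epsilon\,r!/2^{r+2})\rfloor$.
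Then $w=\Theta(r\log l)=o(l)$.
Among words of length $n'$ with $w$-bit symbols, a Hamming ball of radius $n'/4$ has at most $2^{n'+wn'/4}$ elements.
So a greedy choice gives a code with minimum distance greater than $n'/4$ and at least $2^{3wn'/4-n'}=2^{\Omega(n\log l)}$ codewords.
Write the $i$-th symbol of a codeword together with its address $i$ on a strand, padded with zeros.
This fits because $\beta>1$.
Store $r$ copies of each strand, and fill the remaining rows with further copies of the first.

The decoder lists the strings that are consistent with at least $r$ reads.
Every stored strand is listed.
Any other string is consistent with each read independently with probability $2^{-t}\le2/n$, so it is listed with probability at most $\binom nr(2/n)^r\le2^r/r!$.
A given address therefore has a wrong symbol on the list with probability at most $2^{w+r}/r!\le\epsilon/4$.
Erase each address that has more than one listed symbol.
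By Markov's inequality, with probability at least $1-\epsilon$ there are at most $n'/4$ erasures, and the codeword is determined.

\section{Proof of Theorem \ref{theorem: edit}}\label{app: edit}

Fix $k$, and put $\delta\triangleq2\log(ak+2)/k$.
Suppose first that $d_\sigma\le d$ for all $\sigma$.
We will prove
\begin{equation}\label{eqn: edit goal}
    F_k-\bar d\delta\le\liminf_n\frac{\Phi_n}{l}\le\limsup_n\frac{\Phi_n}{l}\le F_k+\bar d\Big(\delta+\frac1k\Big).
\end{equation}

Take any sequence of input distributions $P$, and condition on a state $\sigma$ of positive probability.
Write $A\lesssim B$ if $(A-B)^+/l\to0$ in probability, and $A\approx B$ if this holds in both directions.
Markov's inequality gives the following fact: if $U$ has distribution $\nu$, and $\nu'$ is a measure of bounded total mass, then
\begin{equation}\label{eqn: change}
    \log\nu'(U)\lesssim\log\nu(U).
\end{equation}
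The same holds for conditional distributions given $X$.

\emph{Removing the mixture over states:}
Let $p_{\cB}(\cdot|\mb{x})$ and $p_{\cB}$ be the conditional and unconditional distributions of $Y_{\cB}$ in state $\sigma$.
On tuples of length $|\cB|$, the measure $\mu(\cdot|\mb{x})$ is at least $\mbb{P}(\sigma)p_{\cB}(\cdot|\mb{x})$ and has total mass at most $d!$.
By \eqref{eqn: change}, $\log\mu(Y_{\cB}|X)\approx\log p_{\cB}(Y_{\cB}|X)$.
Likewise, $\log Q(Y_{\cB})\approx\log p_{\cB}(Y_{\cB})$.
The sums in \eqref{eqn: rho} and \eqref{eqn: Gamma} have boundedly many terms, so
\begin{align}
    \log\Gamma_n\approx\max_{\cS}\min_{\pi\in\Pi(\cS)}\Big\{&\log p_{\cS}(Y_{\cS}|X)\nonumber\\
    &-\sum_{\cB\in\pi}\log p_{\cB}(Y_{\cB})-\frac{|\pi|l}{\beta}\Big\}.\label{eqn: maxmin}
\end{align}

\emph{Marking block boundaries:}
Following the method of \cite{dobrushin1967shannon}, cut the strand into $\lfloor l/k\rfloor$ blocks of length $k$ and a remainder shorter than $k$.
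Cut each read into the pieces that these parts produced.
Let $\hat Y_{\cB}$ denote the reads in $\cB$ with the cuts marked, and let $\hat p_{\cB}$ be its distribution.
Clearly $\hat p_{\cB}(\hat Y_{\cB})\le p_{\cB}(Y_{\cB})$.

The marked reads are determined by the unmarked reads and the lengths $\ell_i$ of the pieces.
Hence $p_{\cB}(\mb{y})\prod_i[(\ell_i+1)(\ell_i+2)]^{-1}$ defines a measure of mass at most $1$ on marked reads.
Each piece has expected length at most $ak$, so Jensen's inequality and the law of large numbers give $2\sum_i\log(\ell_i+2)\lesssim|\cB|l\delta$.
By \eqref{eqn: change},
\[
    0\le\log p_{\cB}(Y_{\cB})-\log\hat p_{\cB}(\hat Y_{\cB})\lesssim|\cB|l\delta,
\]
and the same holds given $X$.
So passing to marked reads changes the right side of \eqref{eqn: maxmin} by at most $d_\sigma l\delta+o(l)$ in probability.

Here and below, the law of large numbers is applied given $X$.
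The summands belonging to different blocks are then independent, and their distributions come from a fixed finite list.
They are integrable, because a word of finite expected length has finite entropy.
The convergence is therefore uniform in $X$, and the remainder of the strand contributes $o(l)$.
In particular, if $\tau_X$ is the empirical distribution of the blocks of $X$, then
\begin{equation}\label{eqn: cond}
    \log\hat p_{\cS}(\hat Y_{\cS}|X)\approx-\frac lk H_{\tau_X,\sigma}(Y_{\cS}|X).
\end{equation}

\emph{Upper bound:}
For a distribution $\tau$ on $\Sigma^k$, let $\tau'(\mb{u})$ be proportional to $\lfloor q^k\tau(\mb{u})\rfloor+1$.
Then $\tau'$ has full support, $\tau'\ge\tau/2$, and only finitely many $\tau'$ arise.
For each such $\tau'$, take the distribution of $\hat Y_{\cB}$ when the blocks are drawn independently from $\tau'$ and the remainder is uniform.
Let $\nu'$ be the sum of these distributions.
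Apply \eqref{eqn: change}, and then keep only the term of $\nu'$ that belongs to $\tau_X'$.
Since $\tau'_X\ge\tau_X/2$, the cross entropy per block exceeds the entropy by at most one bit.
Thus
\[
    -\log\hat p_{\cB}(\hat Y_{\cB})\lesssim-\log\nu'(\hat Y_{\cB})\lesssim\frac lk\big(H_{\tau_X,\sigma}(Y_{\cB})+1\big).
\]
Together with \eqref{eqn: maxmin} and \eqref{eqn: cond}, this gives
\[
    \log\Gamma_n\lesssim l\big(G_k(\tau_X,\sigma)+d_\sigma(\delta+1/k)\big).
\]
This holds given each $\sigma$, and hence without conditioning.
By Lemma~\ref{lemma: count}(d), $(\log\Gamma_n)/l$ is uniformly integrable, so we may take expectations.
Since $X$ is independent of $\sigma$, we have $\E G_k(\tau_X,\sigma)\le F_k$.
The upper bound in \eqref{eqn: edit goal} follows.

\emph{Lower bound:}
Draw the blocks independently from a fixed $\tau$, and the remainder uniformly.
Then $\tau_X\to\tau$ in probability, and $-\log\hat p_{\cB}(\hat Y_{\cB})\approx(l/k)H_{\tau,\sigma}(Y_{\cB})$.
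By \eqref{eqn: maxmin} and \eqref{eqn: cond}, $l(G_k(\tau,\sigma)-d_\sigma\delta)\lesssim\log\Gamma_n$.
Taking expectations and then the supremum over $\tau$ completes the proof of \eqref{eqn: edit goal}.

\emph{Unbounded coverage:}
For a general edit channel $W$, the truncation $W^{(d)}$ is an edit channel with at most $d$ reads and mean coverage at most $\bar d$.
Since $0\le G_k\le\log q$, truncation changes $F_k$ by at most $\mbb{P}(d_\sigma>d)\log q$.
Apply \eqref{eqn: edit goal} to $W^{(d)}$, use Theorem~\ref{theorem: capacity}(ii), and let $d\to\infty$.
Both the limit inferior and the limit superior of $\log M^*(n,\epsilon)/(nl)$ are then within
\[
    \bar d(\delta+1/k)\le3\bar d\log(ak+2)/k
\]
of $F_k$.
This holds for every $k$, so the two limits coincide and $F_k$ converges to their common value.

\begin{thebibliography}{99}

\bibitem{he2023outer}
X.~He, Y.~Ding, K.~Cai, G.~Song, B.~Dai, and X.~Tang, ``Outer channel of DNA-based data storage: Capacity and efficient coding schemes,'' arXiv:2312.11854, 2023.

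\bibitem{heckel2019characterization}
R.~Heckel, G.~Mikutis, and R.~N. Grass, ``A characterization of the DNA data storage channel,'' \emph{Sci. Rep.}, vol.~9, 2019.

\bibitem{goyal2026synthesis}
K.~Goyal, S.~Pearson, J.~Ribeiro, and S.~Kas~Hanna, ``The synthesis--sequencing channel for DNA-based data storage,'' arXiv:2606.07216, 2026.

\bibitem{shomorony2021DNA}
I.~Shomorony and R.~Heckel, ``DNA-based storage: Models and fundamental limits,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~6, 2021.

\bibitem{lenz2023noisy}
A.~Lenz, P.~H. Siegel, A.~Wachter-Zeh, and E.~Yaakobi, ``The noisy drawing channel: Reliable data storage in DNA sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~5, 2023.

\bibitem{weinberger2022dna}
N.~Weinberger and N.~Merhav, ``The DNA storage channel: Capacity and error probability bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~9, 2022; arXiv:2109.12549.

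\bibitem{liu2026noisy}
J.~Liu and N.~Raviv, ``The capacity of the noisy torn paper channel and the noisy shuffling channel,'' arXiv:2610.19300, 2026.

\bibitem{song2019capacity}
L.~Song, F.~Alajaji, and T.~Linder, ``Capacity of burst noise-erasure channels with and without feedback and input cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019.

\bibitem{lenz2020achievable}
A.~Lenz, L.~Welter, and S.~Puchinger, ``Achievable rates of concatenated codes in DNA storage under substitution errors,'' arXiv:2005.00051, 2020.

\bibitem{wang2024geno}
H.-P. Wang and V.~Guruswami, ``Geno-weaving: Low-complexity capacity-achieving DNA storage,'' arXiv:2409.00889, 2024.

\bibitem{blokh1974coding}
E.~L. Blokh and V.~V. Zyablov, ``Coding of generalized concatenated codes,'' \emph{Probl. Peredachi Inf.}, vol.~10, no.~3, 1974.

\bibitem{imai1977new}
H.~Imai and S.~Hirakawa, ``A new multilevel coding method using error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, no.~3, 1977.

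\bibitem{liu2026codes}
J.~Liu and N.~Raviv, ``Capacity achieving torn paper codes,'' arXiv:2609.00522, 2026.

\bibitem{daley2003introduction}
D.~J. Daley and D.~Vere-Jones, \emph{An Introduction to the Theory of Point Processes, Volume I}, 2nd~ed. New York: Springer, 2003.

\bibitem{marton1986simple}
K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, 1986.

\bibitem{ahlswede1982elementary}
R.~Ahlswede, ``An elementary proof of the strong converse theorem for the multiple-access channel,'' \emph{J. Combin. Inform. System Sci.}, vol.~7, no.~3, 1982.

\bibitem{berta2024third}
M.~Berta, L.~Gavalakis, and I.~Kontoyiannis, ``A third information-theoretic approach to finite de Finetti theorems,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2024.

\bibitem{wolfowitz1957coding}
J.~Wolfowitz, ``The coding of messages subject to chance errors,'' \emph{Illinois J. Math.}, vol.~1, no.~4, 1957.

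\bibitem{kemperman1974shannon}
J.~H.~B. Kemperman, ``On the Shannon capacity of an arbitrary channel,'' \emph{Indag. Math. (Proc.)}, vol.~77, no.~2, 1974.

\bibitem{dobrushin1967shannon}
R.~L. Dobrushin, ``Shannon's theorems for channels with synchronization errors,'' \emph{Probl. Peredachi Inf.}, vol.~3, no.~4, 1967.

\bibitem{wyner1975common}
A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, 1975.

\bibitem{hoeffding1963probability}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, 1963.

\end{thebibliography}

\end{document}
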